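\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\rxi}{\bm{\xi}}
\newcommand{\trxi}{\tilde{\bm{\xi}}}

\title{Exactness of Scenario-Wise Scaled CVaR Approximations\\
via a Scalar Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Conditional Value-at-Risk (CVaR) approximation of a chance-constrained
program is safe, but it may exclude every optimal solution. Jiang and Chen
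proved that, for finitely supported uncertainty, rescaling the scenarios makes
it exact whenever some optimal solution has enough strictly satisfied
scenarios. Their proof constructs the scaling factors and auxiliary variables
and then verifies the constraints. We give a proof that dispenses with this
construction. The infimum of $(1+au)_+$ over $a>0$ is the indicator of
$u\geq0$, so minimizing over the scaling factors turns the CVaR bound into a
probability. Conservativeness and exactness both follow in a few lines. The
same identity determines the feasible region of the scaled approximation and
gives a converse to the theorem.
\end{abstract}

\section{Introduction}

A chance-constrained program (CCP) asks for the cheapest decision that violates
an uncertain constraint with probability at most $\varepsilon\in(0,1)$:
\begin{equation}\label{eq_ccp}
v^*=\min_{\bm x\in\X}\left\{\bm c^\top\bm x\colon
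\Pr\{g(\bm x,\trxi)>0\}\leq\varepsilon\right\}.
\end{equation}
Here $\X\subseteq\R^n$ is any set and $g$ is any real-valued function. In
particular, $g$ may be a maximum of several functions, so joint chance
constraints are included. We work in the setting of Jiang and Chen \cite{JC}.

\begin{assumption}
The random vector $\trxi$ takes the values $\rxi^1,\dots,\rxi^N$, called
scenarios, with probabilities $p_1,\dots,p_N$ that sum to one.
\end{assumption}

\subsection{Motivation}

For every $a>0$, the hinge function $u\mapsto(1+au)_+$ lies above the indicator
of $u\geq0$. The CVaR approximation uses this bound with one slope $a$ for all
scenarios, and it is conservative because satisfied scenarios call for a large
slope while violated ones call for a small slope. For a single value of $u$
there is no such conflict:
\begin{equation}\label{eq_scalar}
\inf_{a>0}\,(1+au)_+=
\begin{cases}
0, & u<0 \quad(\text{let } a\to\infty),\\
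1, & u\geq0 \quad(\text{let } a\to0).
\end{cases}
\end{equation}
Scenario-wise scaling gives each scenario its own slope. We show that the main
theorem of \cite{JC} is obtained by summing \eqref{eq_scalar} over the
scenarios.

\subsection{Literature Review}

The CVaR approximation and its derivation from the hinge bound are due to
\cite{RU,NS}. The best bound with a common slope,
$\inf_{a>0}\E(1+a\tilde X)_+$, is studied in \cite{MU} as the buffered
probability of exceedance. Scaling the rows of a joint chance constraint was
considered in \cite{CSST,ZKR}.

Scenario-wise scaling of \eqref{eq_ccp} was introduced by Jiang and Chen
\cite{JC}, and Theorems~\ref{thm_exact} and~\ref{thm_convex} below are their
Theorems~1 and~2. We know of no earlier proofs other than theirs. One
multiplier per sample also occurs in work on Wasserstein ambiguity sets. Chen,
Kuhn, and Wiesemann \cite[Propositions~4 and~9]{CKW} recover the optimal value
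of an ambiguous CCP by optimizing sample-wise slopes in $[0,1]$. Hinge terms
with sample-wise slopes appear in the worst-case probability formulas of
Mohajerin Esfahani and Kuhn \cite[Corollary~5.3]{MEK}. We therefore claim no
novelty for the elementary identity \eqref{eq_scalar}. Our contribution is to
use it in place of the construction in \cite{JC}. The proofs below rely on none
of the cited results.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec_scaling} proves the exactness
theorem, followed by its converse and its convex variant.
Section~\ref{sec_conclusion} summarizes the argument.

\medskip
\noindent\textbf{Notation.} Vectors are printed in bold, inequalities between
them are componentwise, and $\bm e=(1,\dots,1)^\top$. We write
$[N]=\{1,\dots,N\}$ and $(u)_+=\max\{u,0\}$. An infimum over the empty set is
$+\infty$.

\section{Scenario-Wise Scaled CVaR Approximation}\label{sec_scaling}

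With scaling factors $\bm\alpha$, the CVaR constraints on a decision $\bm x$
are
\begin{equation}\label{eq_system}
\beta\leq0,\quad \bm s\geq\bm 0,\quad
\varepsilon\beta+\sum_{i\in[N]}p_is_i\leq0,\quad
s_i+\beta\geq\alpha_i\,g(\bm x,\rxi^i),~i\in[N].
\end{equation}
As in \cite{JC}, the $\bm\alpha$-scaled and the optimally scaled approximations
have the values
\begin{equation}\label{eq_scaled}
v^{\CVaR}(\bm\alpha)=\inf_{\bm x\in\X,\,\beta,\,\bm s}
\left\{\bm c^\top\bm x\colon\eqref{eq_system}\right\},
\qquad
v_S^{\CVaR}=\inf_{\bm\alpha\geq\bm e}v^{\CVaR}(\bm\alpha).
\end{equation}
The ordinary CVaR approximation corresponds to $\bm\alpha=\bm e$.

Our only tool is \eqref{eq_scalar}, applied to each term of a finite sum: for
every $\bm x$,
\begin{equation}\label{eq_key}
\inf_{\bm a>\bm 0}\ \sum_{i\in[N]}p_i\bigl(1+a_i\,g(\bm x,\rxi^i)\bigr)_+
=\Pr\{g(\bm x,\trxi)\geq0\}.
\end{equation}
The inequality ``$\geq$'' in \eqref{eq_key} gives conservativeness, by the
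standard argument of \cite{NS}.

\begin{proposition}\label{prop_safe}
If $\bm x\in\X$ satisfies \eqref{eq_system} for some $\bm\alpha\geq\bm e$,
$\beta$, and $\bm s$, then $\bm x$ is feasible for CCP \eqref{eq_ccp}. Hence
$v^*\leq v_S^{\CVaR}$.
\end{proposition}

\begin{proof}
The constraints give
$\sum_{i}p_i(\alpha_ig(\bm x,\rxi^i)-\beta)_+\leq\sum_ip_is_i
\leq-\varepsilon\beta$.
If $\beta=0$, this forces $\Pr\{g(\bm x,\trxi)>0\}=0$. If $\beta<0$, dividing
by $-\beta$ and using \eqref{eq_key} gives
$\Pr\{g(\bm x,\trxi)\geq0\}\leq\varepsilon$.
\end{proof}

The inequality ``$\leq$'' in \eqref{eq_key} gives exactness.

\begin{theorem}[Exact case]\label{thm_exact}
Suppose that $\bm x^*$ is optimal for CCP \eqref{eq_ccp} and that the set
$I^*=\{i\in[N]\colon g(\bm x^*,\rxi^i)<0\}$ satisfies
$\sum_{i\in I^*}p_i>1-\varepsilon$. Then there are
$\hat{\bm\alpha}\geq\bm e$, $\hat\beta$, and $\hat{\bm s}$ such that
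\[
v^*=v_S^{\CVaR}=v^{\CVaR}(\hat{\bm\alpha}),
\]
and $(\bm x^*,\hat\beta,\hat{\bm s})$, with the factors $\hat{\bm\alpha}$, is a
minimizer of the scaled approximation \eqref{eq_scaled}.
\end{theorem}

\begin{proof}
The hypothesis says that $\Pr\{g(\bm x^*,\trxi)\geq0\}<\varepsilon$. By
\eqref{eq_key}, there is $\bm a>\bm 0$ for which the numbers
$s_i=(1+a_ig(\bm x^*,\rxi^i))_+$ satisfy $\sum_ip_is_i\leq\varepsilon$. Thus
$(\bm a,-1,\bm s)$ solves \eqref{eq_system} at $\bm x^*$. By homogeneity, so
does $(\hat{\bm\alpha},\hat\beta,\hat{\bm s})=(\bm a,-1,\bm s)/\min_ia_i$,
which has $\hat{\bm\alpha}\geq\bm e$. With Proposition~\ref{prop_safe},
\[
v^*\leq v_S^{\CVaR}\leq v^{\CVaR}(\hat{\bm\alpha})
\leq\bm c^\top\bm x^*=v^*.\qedhere
\]
\end{proof}

The main theorem is now proved in full. Two comments on the proof are in order:
\begin{enumerate}[label=(\roman*)]
\item The proof in \cite{JC} is also short, but it has to find a feasible
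point. It computes a threshold from the expected violation and the unused risk
budget. It then defines the factors and slacks in terms of this threshold,
separately on $I^*$ and on its complement, and verifies the constraints. Here
there is no threshold, no formula for the factors, and nothing to compute. The
scenario constraints hold by the definition of $\bm s$, and the remaining
constraint is the hypothesis, read through \eqref{eq_key}. The closed-form
factors of \cite{JC} remain useful for the algorithms developed there;
\item Any minimizing sequence in \eqref{eq_key} eventually supplies suitable
factors. For instance, take $a_i=t$ on $I^*$ and $a_i=1/t$ elsewhere, with $t$
large. Hence $\hat{\bm\alpha}$ never needs more than two distinct entries.
\end{enumerate}

In \cite{JC}, the tightness of the hypothesis is shown by examples. A general
converse follows from asking when the infimum in \eqref{eq_key} is attained.
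The necessity part below is the scaled form of a dichotomy that Cao and Zavala
\cite[Section~3.2]{CZ} note for the ordinary CVaR constraint.

\begin{corollary}\label{cor_region}
A point $\bm x\in\X$ satisfies \eqref{eq_system} for some
$\bm\alpha\geq\bm e$, $\beta$, and $\bm s$ if and only if
\[
\Pr\{g(\bm x,\trxi)\geq0\}<\varepsilon
\qquad\text{or}\qquad
\Pr\{g(\bm x,\trxi)>0\}=0.
\]
Consequently, if $v^{\CVaR}(\bm e)>v^*$, then an optimal solution $\bm x^*$ of
CCP \eqref{eq_ccp} satisfies the conclusion of Theorem~\ref{thm_exact} only if
it satisfies the hypothesis.
\end{corollary}

\begin{proof}
The first condition suffices by the proof of Theorem~\ref{thm_exact}, which
uses optimality only in its last display. Under the second condition, take
$\bm\alpha=\bm e$, $\beta=0$, and $s_i=(g(\bm x,\rxi^i))_+$.

Conversely, suppose that \eqref{eq_system} holds and
$\Pr\{g(\bm x,\trxi)>0\}>0$. By the proof of Proposition~\ref{prop_safe}, we
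have $\beta<0$, and the sum in \eqref{eq_key} is at most $\varepsilon$ at
$\bm a=\bm\alpha/(-\beta)$. Since $(1+au)_+>1$ for $a,u>0$, this sum strictly
exceeds $\Pr\{g(\bm x,\trxi)\geq0\}$. So the first condition holds.

Finally, if $\bm x^*$ met the second condition, it would be feasible with
$\bm\alpha=\bm e$, giving $v^{\CVaR}(\bm e)\leq v^*$. This proves the last
claim.
\end{proof}

\begin{example}
Take four equally likely scenarios in which $g(\bm x^*,\cdot)$ has the values
$10,-2,-2,-2$. The sum in \eqref{eq_key} is
\[
\tfrac14(1+10a_1)+\tfrac14\sum_{i=2}^4(1-2a_i)_+ .
\]
Its infimum is $1/4$ and is not attained, so scaling makes $\bm x^*$ feasible
for $\varepsilon=1/2$ but not for $\varepsilon=1/4$. If the last value is
changed from $-2$ to $0$, the unattained infimum becomes $1/2$, and
$\varepsilon=1/2$ fails as well. These three cases are Examples~3, 5, and~4 of
\cite{JC}, respectively, evaluated at their optimal solutions.
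\hfill$\diamond$
\end{example}

Under convexity, the strict inequalities need not hold at $\bm x^*$ itself. We
include this variant for completeness. The averaging step in its proof is that
of \cite{JC}.

\begin{theorem}[Convex case]\label{thm_convex}
Suppose that $\bm x^*$ is optimal for CCP \eqref{eq_ccp}, and put
\[
\bar I^*=\{i\in[N]\colon g(\bm x^*,\rxi^i)\leq0\},\qquad
\bar\X^*=\{\bm x\in\X\colon g(\bm x,\rxi^i)\leq0,~i\in\bar I^*\}.
\]
Assume that $\X$ and the functions $g(\cdot,\rxi^i)$, $i\in\bar I^*$, are
convex. Assume also that some $\bar I\subseteq\bar I^*$ has the following
properties: (i) every $i\in\bar I$ admits a point $\bm x^i\in\bar\X^*$ with
$g(\bm x^i,\rxi^i)<0$; and (ii) $\sum_{i\in\bar I}p_i>1-\varepsilon$. Then
$v^*=v_S^{\CVaR}$.
\end{theorem}

\begin{proof}
Let $\bar{\bm x}$ be the average of the points $\bm x^i$, $i\in\bar I$, and let
$\bm x_\lambda=(1-\lambda)\bm x^*+\lambda\bar{\bm x}\in\X$ for
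$\lambda\in(0,1)$. All the points being combined lie in $\bar\X^*$, so
convexity gives
\[
g(\bm x_\lambda,\rxi^i)\leq\frac{\lambda}{|\bar I|}\,g(\bm x^i,\rxi^i)<0,
\qquad i\in\bar I.
\]
By (ii), $\Pr\{g(\bm x_\lambda,\trxi)\geq0\}<\varepsilon$.
Proposition~\ref{prop_safe} and Corollary~\ref{cor_region} now give
$v^*\leq v_S^{\CVaR}\leq\bm c^\top\bm x_\lambda$, and the right-hand side tends
to $v^*$ as $\lambda\to0$.
\end{proof}

\section{Conclusion}\label{sec_conclusion}

Once every scenario has its own slope, minimizing the CVaR bound splits into
$N$ scalar problems whose values are indicators. This one fact proves the
exactness theorem of Jiang and Chen and accounts for both strict inequalities
in its hypothesis. The scenarios must be satisfied strictly because the
indicator in \eqref{eq_scalar} counts $u=0$. Their probability must strictly
exceed $1-\varepsilon$ because the infimum in \eqref{eq_scalar} is not attained
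for $u>0$.

\end{document}
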